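# A short proof of the Miao–Ben-Israel theorems on basic, approximate, and minimum norm solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a nonzero real matrix, and $\mathcal C$ the convex hull of the **basic solutions** of $A\mathbf x=\mathbf b$. We give a short, self-contained proof of the main results of Miao and Ben-Israel:

(a) For $A$ of full column-rank, the set of **scaled $\ell_p$-approximate solutions** does not depend on $p\in(1,\infty)$.

(b) For such $A$, this set has the same closure as the set of minimizers of all continuous **strictly isotone** functions of $|A\mathbf x-\mathbf b|$.

(c) For $A$ of any positive rank, minimize a continuous strictly isotone function of $|A\mathbf x-\mathbf b|$, and then, among the minimizers, a continuous isotone [strictly isotone] function of $|\mathbf x|$. Some [every] solution belongs to $\mathcal C$.

The idea is to take $p$ large in (a). This gives (b) and reduces (c) to least squares, where Cramer's rule and the Cauchy–Binet formula suffice. No theory of polyhedra and no theorem of the alternative is used. The same proof covers scaled minimum norm solutions for $A$ of full row-rank.

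**Key words:** Basic solutions. Weighted least squares. Isotone functions. $\ell_p$-norms.

## 0 Notation

**0.1** Absolute values, signs and inequalities of vectors are taken coordinate by coordinate, with $\operatorname{sgn}0=0$. We write $c\ell$ for closure, $R(\cdot)$ for range, $N(\cdot)$ for null space, and $\mathcal D_k$ for the positive diagonal $k\times k$ matrices. The subspace of vectors that vanish outside an index set $K$ is $E_K$.

**0.2** Throughout, $A$ is a real $m\times n$ matrix of rank $r>0$, and $\mathbf b\in\mathbb R^m$. The submatrix with rows $I$ and columns $J$ is $A_{IJ}$, and $*$ stands for all rows or all columns.

**0.3** Each nonsingular $r\times r$ submatrix $A_{IJ}$ determines a **basic solution** of $A\mathbf x=\mathbf b$, namely the vector $\mathbf x\in E_J$ with $\mathbf x_J=A_{IJ}^{-1}\mathbf b_I$. The convex hull of these vectors is $\mathcal C=\mathcal C(A,\mathbf b)$.

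**0.4** An **isotone** function is a continuous $f:\mathbb R^k_+\to\mathbb R$ such that $\mathbf 0\le\mathbf s\le\mathbf t$ implies $f(\mathbf s)\le f(\mathbf t)$. It is **strictly isotone** if the last inequality is strict when $\mathbf s\ne\mathbf t$. The $\ell_p$-norms are isotone for $1\le p\le\infty$, and strictly so for $p<\infty$.

## 1 Introduction

A system $A\mathbf x=\mathbf b$ may have no solution, or many. Both situations are covered by the two-stage problem

$$\min\ \{f_2(|\mathbf x|)\ :\ \mathbf x\in\mathcal S\},\qquad \mathcal S:=\arg\min_{\mathbf x}\ f_1(|A\mathbf x-\mathbf b|), \tag{1.1}$$

with $f_1$ strictly isotone and $f_2$ isotone.

When $A$ has full column-rank, the least squares solution is an average of basic solutions. This goes back to Jacobi [7] and was found again by Berg [3]. For the same matrices, Ben-Tal and Teboulle [2] showed that $\mathcal C$ contains some [every] minimizer of an isotone [strictly isotone] function of $|A\mathbf x-\mathbf b|$. Hanke and Neumann [5] described the set of scaled least squares solutions. Miao and Ben-Israel [8] then proved statements (a), (b) and (c) of the abstract, as their Theorems 2.1, 2.4 and 4.1. The last of these is their general theorem, on problem (1.1).

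In [8] the three statements need three different arguments. Statement (a) is a gradient computation. Statement (b) uses the theorem of [2], projections onto a polytope, a theorem of the alternative, and a separate penalty argument for zero coordinates. Statement (c) uses the theorem of [2], the resolution of a polyhedron into extreme points and extreme directions, and a full-rank factorization.

Other general tools could be substituted. For (b) there is the density theorem of Arrow, Barankin and Blackwell [1], and for (c) the conformal decomposition of Rockafellar [11], see also [9]. Each of these needs a proof of its own, by convex duality or by induction on supports.

We show that all these tools can be dropped. We keep two short computations, both already behind [8] and both proved below: statement (a) and Jacobi's average. The step joining them is the observation that

$$\text{if a sum of nonnegative terms is less than } 1,\ \text{then so is each term.}$$

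It is applied to a weighted sum of $p$th powers with $p$ large.

The use of large $p$ is an old device. It appears in Pólya's algorithm [10] and, closest to the present use, in the density of compromise solutions among Pareto points, see Gearhart [4]. Our contribution is to combine it with (a), which says that raising $p$ never leads out of the scaled least squares solutions. We know of no earlier derivation of (b), (c), or the theorem of [2] in this way.

The plan is as follows:

• Section 2 contains the argument, for an arbitrary affine subspace.

• Section 3 applies it to the set of residuals (full column-rank) and to the set of solutions (full row-rank). This gives (a), (b) and the theorem of [2]. It also shows that the set of minimizers in (b) is already closed.

• Section 4 proves (c).

## 2 $L$ is an affine subspace

In this section $L\subset\mathbb R^k$ is a translate of a linear subspace $V$. If $E_K\oplus V=\mathbb R^k$, then $L$ meets $E_K$ in exactly one point. Such points are the **basic points** of $L$. There are finitely many, so their convex hull $\mathcal C(L)\subset L$ is compact.

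For $1\le p<\infty$ define

$$\mathcal X^{\{p\}}(L):=\bigcup_{\mathbf w>\mathbf 0}\ \arg\min_{\mathbf u\in L}\ \sum_{i=1}^k w_i|u_i|^p,\qquad 
\mathcal X^{\{F\}}(L):=\bigcup_{f}\ \arg\min_{\mathbf u\in L}\ f(|\mathbf u|), \tag{2.1}$$

where $f$ runs over the strictly isotone functions. Clearly $\mathcal X^{\{p\}}(L)\subset\mathcal X^{\{F\}}(L)$.

The first proof is the gradient argument of [8], expressed through sign patterns, which were used for $p=2$ in [12] and [5].

**Theorem 2.1** Let $1<p<\infty$. Then

$$\mathcal X^{\{p\}}(L)=\{\mathbf u\in L\ :\ \operatorname{sgn}\mathbf u=\operatorname{sgn}\mathbf y\ \text{ for some }\mathbf y\in V^\perp\}. \tag{2.2}$$

In particular, $\mathcal X^{\{p\}}(L)=\mathcal X^{\{2\}}(L)$.

**Proof.** The sum in (2.1) is convex and differentiable. Hence $\mathbf u\in L$ minimizes it if and only if the gradient $(p\,w_i|u_i|^{p-1}\operatorname{sgn}u_i)_i$ lies in $V^\perp$. As $\mathbf w$ runs over the positive vectors, this gradient runs over exactly the vectors with the same signs as $\mathbf u$. □

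Next comes Jacobi's average, with its standard proof (see [2], or [6, §3.1]).

**Lemma 2.1** $\mathcal X^{\{2\}}(L)\subset\mathcal C(L)$.

**Proof.** If $L$ is a single point, that point is basic. Otherwise write $L=\{B\mathbf t-\mathbf g:\mathbf t\in\mathbb R^s\}$, where the columns of $B$ are a basis of $V$. The subspace $E_{I^c}$ is complementary to $V$ exactly when $B_{I*}$ is square and nonsingular. So the basic points are

$$B\mathbf t^I-\mathbf g,\qquad \mathbf t^I:=B_{I*}^{-1}\mathbf g_I . \tag{2.3}$$

Let $\mathbf u=B\mathbf t-\mathbf g$ minimize $\sum w_iu_i^2$, so that $B^TWB\,\mathbf t=B^TW\mathbf g$ with $W=\operatorname{diag}(\mathbf w)$. Let $B^{(j)}$ be $B$ with column $j$ replaced by $\mathbf g$, and let $\pi_I:=\prod_{i\in I}w_i$. Cramer's rule and the Cauchy–Binet formula give

$$t_j=\frac{\det(B^TWB^{(j)})}{\det(B^TWB)}
=\frac{\sum_I\pi_I\det B_{I*}\,\det B^{(j)}_{I*}}{\sum_I\pi_I(\det B_{I*})^2}
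=\frac{\sum_I\pi_I(\det B_{I*})^2\;t^I_j}{\sum_I\pi_I(\det B_{I*})^2}.$$

The sums are over the $s$-element sets $I$ with $\det B_{I*}\neq0$, since the other terms vanish. The weights do not depend on $j$, so $\mathbf u$ is a convex combination of the points (2.3). □

The following lemma is the main step.

**Lemma 2.2** For each $\mathbf u\in L$ there is $\mathbf v\in c\ell\,\mathcal X^{\{2\}}(L)$ with $|\mathbf v|\le|\mathbf u|$.

**Proof.** Given $\varepsilon>0$, choose $p>1$ so large that the function

$$\varphi(\mathbf z):=\sum_{i=1}^k\left(\frac{|z_i|}{|u_i|+\varepsilon}\right)^p$$

has $\varphi(\mathbf u)<1$. Its sublevel sets are compact, so it has a minimizer $\mathbf v^\varepsilon$ on $L$. By Theorem 2.1, $\mathbf v^\varepsilon\in\mathcal X^{\{2\}}(L)$. Since $\varphi(\mathbf v^\varepsilon)<1$, we have $|v_i^\varepsilon|<|u_i|+\varepsilon$ for all $i$. Take for $\mathbf v$ any limit point of $\mathbf v^\varepsilon$ as $\varepsilon\to0$. □

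**Theorem 2.2** For every isotone $f$, the function $f(|\mathbf u|)$ attains its minimum over $L$ at a point of $\mathcal C(L)$. Furthermore,

$$\mathcal X^{\{2\}}(L)\subset\mathcal X^{\{F\}}(L)\subset c\ell\,\mathcal X^{\{2\}}(L)\subset\mathcal C(L). \tag{2.4}$$

**Proof.** The first inclusion is clear, and the last follows from Lemma 2.1. By Lemma 2.2, a minimizer of $f(|\cdot|)$ on the compact set $\mathcal C(L)$ is therefore a minimizer on $L$.

For the middle inclusion, let $\mathbf u$ minimize $f(|\cdot|)$ on $L$ with $f$ strictly isotone, and take $\mathbf v$ from Lemma 2.2. The midpoint $\mathbf z=\frac12(\mathbf u+\mathbf v)\in L$ has $|\mathbf z|\le|\mathbf u|$, so optimality forces $|\mathbf z|=|\mathbf u|$. But $|u_i+v_i|=2|u_i|$ and $|v_i|\le|u_i|$ imply $v_i=u_i$. Thus $\mathbf u=\mathbf v\in c\ell\,\mathcal X^{\{2\}}(L)$. □

This is all that (a), (b) and (c) require. The next theorem adds the case $p=1$. It strengthens Theorems 2.4, 2.5 and 3.4 of [8], which assert equality of the closures.

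**Theorem 2.3** $\mathcal X^{\{1\}}(L)=\mathcal X^{\{F\}}(L)=c\ell\,\mathcal X^{\{2\}}(L)$.

**Proof.** By (2.4) it suffices to show that each $\mathbf u\in c\ell\,\mathcal X^{\{2\}}(L)$ lies in $\mathcal X^{\{1\}}(L)$. Apply (2.2) to a point of $\mathcal X^{\{2\}}(L)$ sufficiently near $\mathbf u$. This gives $\mathbf y\in V^\perp$ with $y_iu_i>0$ whenever $u_i\ne0$. Put $w_i:=|y_i|$ if $y_i\neq0$, and $w_i:=1$ otherwise. Then for all $\mathbf z\in L$,

$$\sum_i w_i|z_i|\ \ge\ \mathbf y^T\mathbf z\ =\ \mathbf y^T\mathbf u\ =\ \sum_i w_i|u_i| . \qquad\square$$

## 3 $A$ has full column-rank or full row-rank

First let $r=n$. The **scaled $\ell_p$-approximate solutions** are the minimizers of $\|M(A\mathbf x-\mathbf b)\|_p$, with $M$ running over $\mathcal D_m$. They form the set $\mathcal X^{\{p\}}$. The minimizers of $f(|A\mathbf x-\mathbf b|)$, with $f$ running over the strictly isotone functions, form the set $\mathcal X^{\{F\}}$.

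**Theorem 3.1** Let $A$ have full column-rank. Then

$$\mathcal X^{\{p\}}=\mathcal X^{\{2\}}\quad(1<p<\infty),\qquad \mathcal X^{\{1\}}=\mathcal X^{\{F\}}=c\ell\,\mathcal X^{\{2\}}\subset\mathcal C,$$

and for each isotone $f$ the function $f(|A\mathbf x-\mathbf b|)$ has a minimizer in $\mathcal C$.

**Proof.** The map $\mathbf x\mapsto A\mathbf x-\mathbf b$ is an affine homeomorphism of $\mathbb R^n$ onto $L=R(A)-\mathbf b$. By (2.3) it carries the basic solutions onto the basic points. Apply Theorems 2.1–2.3, with $w_i=M_{ii}^p$. □

Now consider translates of $N(A)$. Whatever the rank, $E_J$ is complementary to $N(A)$ exactly when $A$ maps $E_J$ bijectively onto $R(A)$. That is,

$$E_J\oplus N(A)=\mathbb R^n\iff\text{the columns of }A_{*J}\text{ are a basis of }R(A). \tag{3.1}$$

Let $r=m$. The **scaled minimum $\ell_p$-norm solutions** are the minimizers of $\|D^{-1}\mathbf x\|_p$ subject to $A\mathbf x=\mathbf b$, with $D$ running over $\mathcal D_n$. They form the set $\mathcal X_{\{p\}}$. Strictly isotone objectives $f(|\mathbf x|)$ give in the same way the set $\mathcal X_{\{F\}}$.

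**Theorem 3.2** Let $A$ have full row-rank. Then

$$\mathcal X_{\{p\}}=\mathcal X_{\{2\}}\quad(1<p<\infty),\qquad \mathcal X_{\{1\}}=\mathcal X_{\{F\}}=c\ell\,\mathcal X_{\{2\}}\subset\mathcal C,$$

and for each isotone $f$ the problem $\min\{f(|\mathbf x|):A\mathbf x=\mathbf b\}$ has a solution in $\mathcal C$.

**Proof.** By (3.1), the basic points of $L=\{\mathbf x:A\mathbf x=\mathbf b\}$ are the basic solutions. Apply Theorems 2.1–2.3, with $w_i=D_{ii}^{-p}$. □

In particular, for $A$ of full row-rank, every minimum $\ell_p$-norm solution with $1\le p<\infty$ lies in $\mathcal C$, and so does at least one with $p=\infty$.

## 4 $A$ has any positive rank

We can now prove Theorem 4.1 of [8], including the existence of a solution.

**Theorem 4.1** Let $f_1$ be strictly isotone and $f_2$ isotone. Then $\mathcal C$ contains a solution of (1.1). It contains all solutions if $f_2$ is strictly isotone as well.

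**Proof.** The set $\mathcal S$ is closed by continuity, and nonempty by Theorem 2.2 applied to $R(A)-\mathbf b$. For $\mathbf x\in\mathcal S$ let $L_{\mathbf x}:=\mathbf x+N(A)$, which is contained in $\mathcal S$. We claim that

$$\mathcal C(L_{\mathbf x})\subset\mathcal C\cap\mathcal S. \tag{4.1}$$

It suffices to show that each basic point $\mathbf z$ of $L_{\mathbf x}$ is in $\mathcal C$. By (3.1), $\mathbf z\in E_J$ for some set $J$ of $r$ independent columns. Since $\mathbf z\in\mathcal S$, the vector $\mathbf z_J$ minimizes $f_1(|A_{*J}\mathbf t-\mathbf b|)$ over $\mathbf t\in\mathbb R^r$. By Theorem 3.1 for $A_{*J}$, it is a convex combination of the vectors $A_{IJ}^{-1}\mathbf b_I$ with $A_{IJ}$ nonsingular. Hence $\mathbf z\in\mathcal C$, proving (4.1).

By Theorem 2.2 for $L_{\mathbf x}$ and (4.1), for every $\mathbf x\in\mathcal S$ there is $\mathbf v\in\mathcal C\cap\mathcal S$ with $f_2(|\mathbf v|)\le f_2(|\mathbf x|)$. So a minimizer of $f_2(|\cdot|)$ on the nonempty compact set $\mathcal C\cap\mathcal S$ solves (1.1).

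Finally, any solution $\mathbf x$ of (1.1) minimizes $f_2(|\cdot|)$ on $L_{\mathbf x}$. If $f_2$ is strictly isotone, (2.4) and (4.1) give $\mathbf x\in\mathcal C(L_{\mathbf x})\subset\mathcal C$. □

Taking norms for $f_1$ and $f_2$ gives

**Corollary 4.1** Let $1\le p_1<\infty$ and $1\le p_2\le\infty$. Among the minimizers of $\|A\mathbf x-\mathbf b\|_{p_1}$, at least one of least $\ell_{p_2}$-norm lies in $\mathcal C$. If $p_2<\infty$, all those of least $\ell_{p_2}$-norm do. □

**Remark 4.1** Strictness of $f_1$ cannot be dropped: the corollary fails for $p_1=\infty$, by [8, Example 4.1].
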